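# SHARP BOUNDS ON THE MINIMAX GAP IN ENTROPY CONSTRAINED PROGRAMS, WITH APPLICATIONS TO HAROUTUNIAN'S EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reliability rate function $E(R)$ of a finite channel with capacity $C$ is the value of a max-min problem. Reversing the two operations gives Haroutunian's exponent $E_H(R)\ge E(R)$. We prove that $E_H(R+\log(1+C-R))\le E(R)$ for $0<R<C$, and construct channels showing that no smaller nondecreasing function of $C-R$ can serve as the shift in rate. Over channels with at most $N$ letters, the worst shift is $\log\log N-1+o(1)$. For $L$ parallel copies of a fixed channel, at a rate where $0<E(R)<\infty$, it is at most $\frac12\log L+O(1)$, and the constant $\frac12$ is best possible. With $k$ entropy constraints and a fixed Slater margin, the worst gap is $k\log\log N+O(1)$. If the margin is not fixed, two constraints already allow a gap arbitrarily close to $\log N$ on $N$ inputs.

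**Key Words:** Duality in Convex Optimization; Minimax Gap; Relative Entropy; Reliability Rate Function; Sphere-Packing Exponent; Haroutunian Exponent; Parallel Channels.

## 1. INTRODUCTION

Error exponents in information theory are values of programs with relative entropy constraints (Blahut (Ref. 2)). Ben-Tal, Teboulle and Charnes (Ref. 1) developed a duality theory for programs with several such constraints. They used it to recover Gallager's formula (Ref. 3) for the reliability rate function, also called the sphere-packing exponent. Their derivation rests on an exchange of a minimum and a maximum. We determine how much is lost when this exchange is carried one step further.

All alphabets are finite and logarithms are natural. A channel $P$ is a stochastic matrix with rows $P_x$. For a probability vector $v$ and a nonnegative vector $\mu$, put $J(v,\mu)=\sum_y v_y\log(v_y/\mu_y)$. For an input distribution $p$, put $J_p(Q,P)=\sum_xp_xJ(Q_x,P_x)$. With $q$ ranging over output distributions, mutual information and capacity satisfy

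$$I(p,Q)=\min_q\sum_xp_xJ(Q_x,q),\qquad C(Q)=\max_pI(p,Q)=\min_q\max_xJ(Q_x,q).\tag{1}$$

In eq. (13) of Ref. 1 the reliability rate function takes the form

$$E(R)=\max_p\min_q\min_Q\Big\{J_p(Q,P):\ \sum_xp_xJ(Q_x,q)\le R\Big\}.\tag{2}$$

There the innermost problem is dualized, and $\min_q$ is exchanged with the maximum over the multiplier. One would like to exchange $\min_q$ with $\max_p$ as well, since a single distribution $q$ would then certify the value $E(R)$. For fixed $q$, the rowwise minimizers are feasible for every $p$, so the worst $p$ is a point mass. By (1), the exchanged problem is therefore

$$E_H(R)=\min_Q\{\max_xJ(Q_x,P_x):\ C(Q)\le R\}.\tag{3}$$

This is the exponent of Haroutunian (Ref. 4), which arises in converse bounds for coding with feedback and with fixed delay (Sahai (Ref. 5)).

Haroutunian observed that $E_H>E$ for the Z-channel. Altuğ and Wagner (Ref. 6) and Nakiboğlu (Ref. 7) traced an error in the sphere-packing proof of Ref. 2 to a minimax equality of this kind. Palaiyanur and Sahai (Ref. 8) proved that the normalized difference vanishes for $L$ parallel copies of a channel as $L\to\infty$. Nakiboğlu (Ref. 9, Lemma 25 and Section V-E), following Augustin (Ref. 10), compared the two exponents by averaging Rényi centers of different orders. These approaches lose $O(\log L)$ in total rate, with constants depending on the channel. Our upper bounds also mix Rényi centers, and that idea is due to Augustin and Nakiboğlu. We are not aware of earlier best constants, or of examples in which the loss is unbounded.

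We measure the loss in rate and, as in Ref. 1, allow several entropy constraints. Given channels $P^1,\dots,P^k$ on common alphabets and budgets $r_1,\dots,r_k>0$, consider

$$\text{(A)}\qquad a=\sup_p\min_Q\{I(p,Q):\ J_p(Q,P^i)\le r_i\ \text{ for all }i\},$$

$$\text{(B)}\qquad b=\min_Q\{C(Q):\ J(Q_x,P^i_x)\le r_i\ \text{ for all }x,i\}.$$

Clearly $a\le b$. For $k=1$ we write $a(r)$, $b(r)$ and $C=C(P)$. The definitions give

$$E(R)\le r\iff a(r)\le R,\qquad E_H(R)\le r\iff b(r)\le R.\tag{4}$$

Thus $b-a$ is the horizontal distance between the graphs of $E$ and $E_H$.

Section 2 proves, for every finite channel and $0<R<C$,

$$E_H\big(R+\log(1+C-R)\big)\le E(R),\tag{5}$$

together with a refinement and a bound for $k$ constraints. Section 3 constructs channels, with large alphabets and large budgets, showing that (5) is sharp. It also finds the worst gap on $N$ letters: $\log\log N-1+o(1)$ for one constraint, and $k\log\log N+O(1)$ for $k$ constraints with a fixed Slater margin. Without a fixed margin, two constraints can give $a=0$ while $b$ is almost the logarithm of the number of inputs. Section 4 shows that the best universal constant in the $O(\log L)$ bound for parallel channels is $\frac12$.

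## 2. DUALITY BOUNDS ON THE MINIMAX GAP

We assume Slater's condition with margin $\gamma\in(0,1]$:

$$\text{(S)}\qquad\text{some channel }Q^0\text{ satisfies }J(Q^0_x,P^i_x)\le(1-\gamma)r_i\ \text{ for all }x,i.$$

For $k=1$ this holds with $Q^0=P$ and $\gamma=1$. We use two standard facts (Ref. 1, Theorem 2.1 and Lemma 2.1). A convex program with a strictly feasible point has no Lagrangian duality gap. Also, $\min_vJ(v,\mu)=-\log|\mu|$, where $|\cdot|$ denotes the sum of the coordinates.

Let $S_x$ be the intersection of the supports of $P^1_x,\dots,P^k_x$, and let $V_x$ be the set of distributions on $S_x$. For $t\in\mathbb R^k_+$ put $\lambda_i=t_i/r_i$ and $\rho=1+|\lambda|$, and define

$$D^x_t(\mu)=\min_{v\in V_x}\Big\{J(v,\mu)+\sum_i\lambda_iJ(v,P^i_x)\Big\},\qquad c(t)=\min_q\max_xD^x_t(q).$$

For $k=1$ and $t>0$ these are the Rényi divergence and the Rényi capacity of order $\lambda/\rho$ (Csiszár (Ref. 11)). The second standard fact gives

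$$G^x_t(\mu):=e^{-D^x_t(\mu)}=\Big(\sum_{y\in S_x}\mu_y^{1/\rho}\prod_iP^i_x(y)^{\lambda_i/\rho}\Big)^{\rho}.\tag{6}$$

The function $G$ is jointly continuous. Since $\rho\ge1$, it is nondecreasing, concave and homogeneous of degree one in $\mu$. Jensen's inequality therefore gives

$$G^x_s\Big(\int\nu_t\,dt\Big)\ge\int G^x_s(\nu_t)\,dt.\tag{7}$$

By its definition, $D^x_t$ is nondecreasing in each $t_i$. When $k=1$ and $q$ is a distribution, the inequality $J(v,q)\ge0$ further gives

$$D^x_s(q)\le\max(1,s/t)\,D^x_t(q)\qquad(s\ge0,\ t>0).\tag{8}$$

**Lemma 2.1** Under (S):

(a) $a=\sup_t\{c(t)-|t|\}$.

(b) $c(t)\le C(Q^0)+(1-\gamma)|t|$.

(c) If $G^x_t(\mu)\ge e^{-|t|}$ for all $x$ and $t$, then $b\le\log|\mu|$.

**Proof:** (a) The channel $Q^0$ is strictly feasible for the inner program of (A). By Lagrangian duality and (1), that program has value

$$\sup_t\Big\{\min_q\sum_xp_xD^x_t(q)-|t|\Big\}.$$

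Take the supremum over $p$ inside the supremum over $t$. The sum is linear in $p$, and convex and lower semicontinuous in $q$, so the minimax theorem gives (a).

(b) Take $v=Q^0_x$, and take $q$ attaining the last minimum in (1) for $Q^0$.

(c) We may assume $\mu>0$, by adding a small constant to each coordinate and letting it tend to zero. For each $x$, the program

$$\min\{J(v,\mu):\ J(v,P^i_x)\le r_i\text{ for all }i\}$$

has the strictly feasible point $Q^0_x$. Its value is therefore $\sup_t\{D^x_t(\mu)-|t|\}\le0$. The minimizers form a channel $Q$ feasible for (B), with $J(Q_x,\mu/|\mu|)\le\log|\mu|$ for all $x$. Now apply (1). □

If $\kappa$ is continuous and $\kappa\ge c$, then the set $\{(t,q):\max_xD^x_t(q)\le\kappa(t)\}$ is closed and has nonempty compact sections. It therefore has a Borel selection $t\mapsto q_t$. We mix such selections using the function

$$f(u)=\int_0^\infty\frac{e^{-z}}{u+z}\,dz\qquad(u>0).$$

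This function is decreasing, and satisfies $1/(u+1)\le f(u)\le1/u$ and $f'(u)=f(u)-1/u$.

**Theorem 2.1** Let $k=1$, $r>0$, $R>0$ and $a(r)\le R\le C$. Then

$$b(r)\le R+\log\Big(1+\frac1{f(R)}\int_R^Cf(u)\,du\Big).\tag{9}$$

In particular,

$$b(r)\le R+\log\big(1+\min\{C-R,\ (R+1)\log(C/R)\}\big),\tag{10}$$

and (5) holds for $0<R<C$.

**Proof:** By Lemma 2.1, $c(t)\le\kappa(t):=\min(R+t,C)$. Select $q_t$ as above and put

$$\nu_t=e^{\kappa(t)-R-t}q_t,\qquad\mu=\frac{e^R}{f(R)}\int_0^\infty\frac{\nu_t}{R+t}\,dt.$$

Fix $x$ and $s\ge0$, and write $M=\max(1,s/t)$. By (8),

$$\log G^x_s(\nu_t)\ge\kappa(t)-(R+t)-M\kappa(t)\ge-M(R+t).$$

The last step holds because $(R+t-\kappa(t))(M-1)\ge0$. Then (7) gives

$$e^sf(R)\,G^x_s(\mu)\ge\int_0^s\frac{e^{-R(s-t)/t}}{R+t}\,dt+\int_s^\infty\frac{e^{s-t}}{R+t}\,dt.$$

The second integral is $f(R+s)$. The substitution $z=R(s-t)/t$ turns the first into

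$$\int_0^\infty e^{-z}\Big(\frac1{R+z}-\frac1{R+s+z}\Big)dz=f(R)-f(R+s).$$

Hence $G^x_s(\mu)\ge e^{-s}$, and Lemma 2.1(c) applies. Splitting the integral for $|\mu|$ at $t=C-R$ yields

$$|\mu|=\frac{e^R}{f(R)}\big(\log(C/R)+f(C)\big)=e^R\Big(1+\frac1{f(R)}\int_R^Cf(u)\,du\Big).$$

This proves (9). The properties of $f$ give (10).

For (5), note that $E(R)>0$ when $R<C$. If $E(R)$ is finite, apply (10) and (4) with $r=E(R)$. Otherwise there is nothing to prove. □

**Theorem 2.2** Assume (S), and put $\Delta=C(Q^0)-a$. Then

$$b-a\le\log\Big(\gamma^{-k}\sum_{j=0}^k\frac{\Delta^j}{j!}\Big)\le k\log\frac{1+\Delta}{\gamma}.$$

**Proof:** Since $Q^0$ is feasible for (B), $\Delta\ge0$. Select $q_t$ for

$$\kappa(t)=\min\{a+|t|,\ C(Q^0)+(1-\gamma)|t|\}.$$

Put $\nu_t=e^{\kappa(t)-|t|}q_t$ and $\mu=\int_{\mathbb R^k_+}\nu_t\,dt$. If $t\ge s$ coordinatewise, then $G^x_s(\nu_t)\ge G^x_t(\nu_t)\ge e^{-|t|}$. By (7),

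$$G^x_s(\mu)\ge\int_{t\ge s}e^{-|t|}dt=e^{-|s|}.$$

Moreover,

$$|\mu|=e^a\gamma^{-k}\int_0^\infty\min(1,e^{\Delta-u})\frac{u^{k-1}}{(k-1)!}\,du=e^a\gamma^{-k}\sum_{j=0}^k\frac{\Delta^j}{j!}.$$

The result follows from Lemma 2.1(c). □

## 3. EXTREMAL CHANNELS

Our first examples are disjoint sums of erasure channels in which different summands are important at different multipliers. Problem (A) pays only for the summands that are important at one multiplier, whereas (B) pays for all of them.

**Lemma 3.1** Let $K_j\ge2$ be finitely many integers, let $A_j=\log K_j$, and let $\tau_j\in(0,\infty)^k$. Put

$$Z(t)=\sum_j\exp\Big(A_j\min\Big\{1,\frac{t_1}{\tau_{j1}},\dots,\frac{t_k}{\tau_{jk}}\Big\}-|t|\Big).$$

For each $\varepsilon\in(0,1)$ there are channels $P^1,\dots,P^k$, with $\sum_jK_j$ inputs and $\sum_j(K_j+k)$ outputs, and a common budget $r$, such that (S) holds with $\gamma\ge1-\varepsilon$ and

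$$a\le\log\sup_{t\ge0}Z(t),\qquad b\ge\log\sum_jK_je^{-|\tau_j|}-\varepsilon.$$

**Proof:** Block $j$ has $K_j$ inputs. Its outputs are a copy of each input and $k$ erasure symbols $*_{j1},\dots,*_{jk}$. Put

$$h=\log(2k),\qquad M_{ji}=(r-h)A_j/\tau_{ji},$$

with $r$ so large that every $M_{ji}\ge\log2$. For $x$ in block $j$, let $P^i_x$ give mass $e^{-M_{ji}}$ to $*_{ji}$. Divide the remaining mass equally among the copy of $x$ and the other $k-1$ erasure symbols of the block. Each of these letters gets at least $e^{-h}$. The noiseless channel thus satisfies (S) with $\gamma=1-h/r$.

To bound $a$, fix $t$ and put $t'=(1-h/r)t$. On block $j$, define $\mu$ by whichever of the following choices has the least total mass:

- mass $1$ on each of the $K_j$ copies;
- for one index $i$, mass $e^{\lambda_iM_{ji}}=e^{A_jt'_i/\tau_{ji}}$ on $*_{ji}$.

Take $v$ to be the point mass at the copy of $x$, or at $*_{ji}$, respectively. This shows that $D^x_t(\mu)\le|t|h/r$. Hence

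$$c(t)-|t|\le\log|\mu|-|t'|=\log Z(t'),$$

and Lemma 2.1(a) gives the bound on $a$.

Now let $Q$ be feasible for (B). For $x$ in block $j$, the row $Q_x$ is supported on the $k+1$ letters of $S_x$. Therefore

$$r\ge J(Q_x,P^i_x)\ge M_{ji}Q_x(*_{ji})-\log(k+1).$$

The total erasure probability of $Q_x$ is thus at most $\theta|\tau_j|/A_j$, where $\theta=(r+\log(k+1))/(r-h)$. So the uniform input on block $j$ has mutual information at least $A_j-\theta|\tau_j|$.

The output identifies the block. Choosing block $j$ with probability proportional to $e^{A_j-\theta|\tau_j|}$ therefore gives

$$C(Q)\ge\log\sum_jK_je^{-\theta|\tau_j|}.$$

Finally, $\theta\to1$ and $\gamma\to1$ as $r\to\infty$. □

The next result matches (10) as $R\to\infty$, in the range $C\le3R$.

**Theorem 3.1** Let $k=1$ and $\varepsilon>0$. For all sufficiently large $R$ and every $\Delta\in(0,2R]$, there are a channel with at most $e^{R+\Delta+\varepsilon}$ letters in each alphabet and a budget $r$ such that

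$$a(r)\le R+\varepsilon,\qquad b(r)\ge R+\log\big(1+R\log(1+\Delta/R)\big)-\varepsilon.$$

**Proof:** Fix a small $\eta>0$ and put $w(u)=R/(R+u)$. Apply Lemma 3.1 with $K_0=\lfloor e^R\rfloor$, $\tau_0=\eta$, and

$$\tau_j=j\eta,\qquad K_j=\lfloor\eta\,w(\tau_j)e^{R+\tau_j}\rfloor\qquad(1\le j\le\Delta/\eta).$$

Below, $o(1)$ refers to $R\to\infty$ with $\eta$ fixed, uniformly in $\Delta$, $j$ and $t$. Since $w(\tau_j)\ge1/3$, rounding changes each $K_j$ by a factor $1-o(1)$. Also, $A_j-\tau_j\ge R':=R+\log(\eta/6)$ for $j\ge1$.

Comparison with integrals gives

$$\sum_jK_j\le e^R\big(1+e^\eta(e^\Delta-1)\big)\le e^{R+\Delta+\eta},$$

$$\sum_jK_je^{-\tau_j}\ge(1-o(1))\,e^R\big(1-2\eta+R\log(1+\Delta/R)\big).$$

The erasure symbols increase the alphabet by a factor $1+o(1)$. It remains to prove

$$e^{-R}Z(t)\le1+3\eta+o(1).\tag{11}$$

Since $Z$ decreases beyond the largest $\tau_j$, we may assume $t\le2R$. Block $0$ contributes at most $e^{-t}$ to the left side of (11).

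A block $j\ge1$ with $\tau_j\le t$ contributes at most $\eta w(\tau_j)e^{-(t-\tau_j)}$. We have $w(\tau_j)\le w(t)+(t-\tau_j)/R$. These blocks therefore contribute in total at most

$$e^\eta w(t)(1-e^{-t})+O(1/R).$$

For $\tau_j>t$, write

$$A_jt/\tau_j-t=(A_j-\tau_j)\big(1-(\tau_j-t)/\tau_j\big).$$

Such a block contributes at most $\eta w(t)\exp(-R'(\tau_j-t)/\tau_j)$. Since $R'/\tau_j\ge1/4$ for large $R$, the blocks with $\tau_j>t+\sqrt R$ contribute $o(1)$ in total. The others are bounded by a geometric series, whose sum is at most

$$w(t)\Big(\eta+\frac{t+\sqrt R}{R'}\Big)\le\eta+1-w(t)+o(1).$$

Adding the contributions, we obtain

$$e^{-R}Z(t)\le1+e^{-t}(1-w(t))+(e^\eta-1)+\eta+o(1).$$

Since $e^{-t}(1-w(t))\le te^{-t}/R$, this proves (11). Taking $\eta$ small in terms of $\varepsilon$ completes the proof. □

**Corollary 3.1**

(a) For every $\Delta>0$ and $0\le g<\log(1+\Delta)$, there are a channel and a rate $R$ with $0<R<C\le R+\Delta$ and $E_H(R+g)>E(R)$.

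(b) The supremum of $b(r)-a(r)$, over $r>0$ and channels with at most $N$ letters in each alphabet, is

$$\log\log N-1+o(1)\qquad(N\to\infty).$$

**Proof:** (a) Fix $\Delta$, take $\varepsilon$ small and $R$ large in Theorem 3.1, and use the rate $R+\varepsilon$. Capacity is at least $b(r)$ and at most the logarithm of the alphabet size. Since $R\log(1+\Delta/R)\to\Delta$, the claim follows from (4).

(b) Put $\ell=\log N$, so that $C\le\ell$. If $a\ge1$, apply (10) with $R=a$ and use

$$(a+1)\log(C/a)\le\ell/e+\log\ell.$$

If $a<1\le C$, then (10) with $R=1$ gives $b\le1+\log(1+2\log\ell)$. If $C<1$, then $b<1$. In all cases $b-a\le\log\ell-1+o(1)$.

Conversely, apply Theorem 3.1 with $R=(\ell-\varepsilon)/e$ and $\Delta=(e-1)R$. This gives $b-a\ge\log(1+R)-2\varepsilon$, and $\varepsilon$ is arbitrary. □

We turn to several constraints.

**Theorem 3.2** Fix $k\ge1$ and $\gamma\in(0,1)$. The supremum of $b-a$, over instances satisfying (S) with margin $\gamma$ and having at most $N$ letters in each alphabet, is $k\log\log N+O(1)$ as $N\to\infty$. The implied constant depends only on $k$ and $\gamma$.

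**Proof:** The upper bound is Theorem 2.2, since $\Delta\le\log N$.

For the lower bound, put $m=\lfloor(\log N)/(4k)\rfloor$ and $R=2km$. Apply Lemma 3.1 with one block for each $\tau\in\{1,\dots,m\}^k$, and with $K_\tau=\lfloor e^{R+|\tau|}\rfloor$. For large $N$, the alphabets have at most $m^k(e^{3R/2}+k)\le e^{2R}\le N$ letters.

Since $R\le A_\tau\le R+|\tau|$, we have $A_\tau/\tau_i\ge2k$. The exponent of block $\tau$ in $Z(t)$ is thus at most

$$R+|\tau|-|t|-2k\max_i(\tau_i-t_i)_+\le R-\sum_i|\tau_i-t_i|.$$

Summing over $\tau$ gives $a\le R+k\log3$. On the other hand, $b\ge\log(m^ke^R/2)-1$. □

For one constraint the margin is automatic. For two constraints it is essential: mere strict feasibility gives nothing beyond the trivial bound $b-a\le\log(\text{number of inputs})$.

**Theorem 3.3** For every $N\ge2$ and $\varepsilon>0$, there are two strictly positive channels with $N$ inputs and $N+2$ outputs, and a common budget, such that (S) holds for some $\gamma>0$ and

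$$a=0,\qquad b\ge\log N-\varepsilon.$$

**Proof:** The inputs are $1,\dots,N$, and the outputs are $1,\dots,N,*_1,*_2$. For $x,y\in\{1,\dots,N\}$ put

$$d_1(x,y)=y^2-x^2,\qquad d_2(x,y)=x-y.$$

Put also $d_i(x,*_i)=-N^2$ and $d_i(x,*_{3-i})=2N^3+1$. For $B>\log(N+1)$ define

$$P^i_x(y)=e^{-B(N^2+d_i(x,y))}\qquad(y\ne*_i).$$

Each of these entries is at most $e^{-B}$, so a positive mass remains, which we assign to $*_i$. Take $r_1=r_2=BN^2+1$. The noiseless channel has divergence $BN^2$ in every row, so (S) holds.

Given $p$, let every row of $Q$ equal $p$. Then $I(p,Q)=0$. Both $d_i$ are antisymmetric on $\{1,\dots,N\}$, so $J_p(Q,P^i)\le BN^2$. Hence $a=0$.

Now let $Q$ be feasible for (B). For every output $y$ we have $-\log P^i_x(y)\ge B(N^2+d_i(x,y))$. Consequently

$$B\sum_yQ_x(y)d_i(x,y)\le1+\log(N+2)\qquad(i=1,2).$$

The combination $d_1(x,y)+2x\,d_2(x,y)$ equals $(y-x)^2$ for $y\in\{1,\dots,N\}$, and is at least $1$ for $y=*_1,*_2$. Thus

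$$1-Q_x(x)\le(2N+1)(1+\log(N+2))/B.$$

As $B\to\infty$, all feasible channels converge uniformly to the noiseless one. By continuity of capacity, $b\to\log N$. □

## 4. AN APPLICATION TO PARALLEL CHANNELS

Let $k=1$, and let $b_L$ be the value of (B) for the product channel $P^{\otimes L}$ with budget $Lr$. We compare $b_L$ with $La(r)$. Our first result improves the $O(\log L)$ estimates described in the Introduction.

**Theorem 4.1** For every finite channel $P$ and every $r>0$,

$$b_L\le La(r)+\tfrac12\log L+O(1),$$

where the implied constant depends on $P$ and $r$. In particular, if $0<E(R)<\infty$, then Haroutunian's exponent of $P^{\otimes L}$ at rate $LR+\frac12\log L+O(1)$ is at most $LE(R)$.

**Proof:** For each $t\ge0$ choose $q_t$ with $\max_xD^x_t(q_t)\le a+t$. Let $v^x_t$ attain the minimum defining $D^x_t(q_t)$. For an input distribution $p$, put

$$\varphi(s,q)=\sum_xp_xD^x_s(q)-s,\qquad\sigma_t=\frac1r\sum_xp_xJ(v^x_t,P_x)-1.$$

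Using $v^x_t$ as a trial point gives

$$\varphi(s,q_t)\le a+(s-t)\sigma_t.\tag{12}$$

The function $u^2\log u^2$ is continuously differentiable on $[0,1]$. So there is a constant $M=M(P,r)$ such that $|\sigma_t|\le M$ and

$$|J(v,P_x)-J(v',P_x)|\le rM\|\sqrt v-\sqrt{v'}\|_2\qquad(v,v'\in V_x).$$

Put $t_j=j^2/L$ for $0\le j\le\lceil\sqrt{LC}\rceil$. Let $\mathcal F$ consist of the distributions $q_{t_j}$, the midpoints of consecutive ones, and a distribution $q_\infty$ with $\max_xJ(P_x,q_\infty)=C$. Then $\mathcal F$ has $O(\sqrt L)$ members. We claim that, for every $p$ and $s\ge0$,

$$\min_{q\in\mathcal F}\varphi(s,q)\le a+M'/L,\qquad M'=\max(M,\ 9rM^2/4).\tag{13}$$

For $s\ge C$ use $q_\infty$. For $s\le1/L$ use $q_0$ and (12). Otherwise $s$ lies between $t=t_j$ and $t'=t_{j+1}$ for some $j\ge1$, and $h=t'-t$ satisfies $h^2\le9t/L$. If $\sigma_t\le0$ or $\sigma_{t'}\ge0$, then (12) proves the claim.

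Suppose that $\sigma_t>0>\sigma_{t'}$. Write $v=v^x_t$, $v'=v^x_{t'}$, $\bar v=(v+v')/2$ and $d_x=\|\sqrt v-\sqrt{v'}\|_2$. Relative entropy dominates the squared distance between square roots. Hence

$$\tfrac12J(v,P_x)+\tfrac12J(v',P_x)-J(\bar v,P_x)=\tfrac12J(v,\bar v)+\tfrac12J(v',\bar v)\ge d_x^2/4.$$

Use $\bar v$ as the trial point for $\bar q=(q_t+q_{t'})/2$. Joint convexity of $J$ gives

$$\varphi(s,\bar q)\le a+\frac h2(\sigma_t-\sigma_{t'})-\frac t{4r}\sum_xp_xd_x^2\le a+\sum_xp_x\Big(\frac{hMd_x}2-\frac{td_x^2}{4r}\Big)\le a+\frac{rM^2h^2}{4t}.$$

This proves (13).

Now put $\mu=e^{La+M'}\sum_{q\in\mathcal F}q^{\otimes L}$. For the product channel, the parameter $Ls$ corresponds to the multiplier $s/r$, and (6) factors over the coordinates. If an input word $\mathbf x$ has empirical distribution $p$, then

$$G^{\mathbf x}_{Ls}(q^{\otimes L})=e^{-L\varphi(s,q)-Ls}.$$

By (13), $G^{\mathbf x}_{Ls}(\mu)\ge e^{-Ls}$. Lemma 2.1(c) gives the bound on $b_L$. The last assertion follows from (4) with $r=E(R)$. □

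To show that $\frac12$ cannot be lowered, we need one fixed channel for which $c(t)-t$ has a very flat maximum. Consider a disjoint sum of symmetric channels. Block $j$ has $K_j$ inputs and outputs. It transmits correctly with probability $1-\epsilon_j$, and otherwise gives a uniformly chosen wrong letter of the block.

For $x$ in block $j$, let $\psi_j(t)$ be the value of $D^x_t$ at the uniform distribution on that block. Put $F_j(t)=e^{\psi_j(t)-t}$ and $F=\sum_jF_j$. With $\lambda=t/r$ and $\alpha=\lambda/(1+\lambda)$, formula (6) gives

$$F_j(t)=K_je^{-t}\big[(1-\epsilon_j)^\alpha+(K_j-1)^{1-\alpha}\epsilon_j^\alpha\big]^{-1-\lambda}.\tag{14}$$

**Lemma 4.1** For every integer $n\ge2$ there are such a channel, a budget $r$, and a point $T>0$ with the following properties. The function $F$ attains its maximum over $t\ge0$ at $T$; $F^{(i)}(T)=0$ for $1\le i<2n$; and $F_j'(T)\ne0$ for some $j$.

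**Proof:** Given $\kappa_j>0$ and real $u_j$, and for large $T$, take

$$r=T^2,\qquad K_j=\lfloor\kappa_je^{2T}\rfloor,\qquad m_j=\frac{\log K_j}{T+u_j},\qquad\epsilon_j=e^{-rm_j}.$$

At $t=T+z$, the second term in the bracket of (14) equals

$$\big((1-1/K_j)e^{-m_j(z-u_j)}\big)^{1/(1+\lambda)}.$$

As $T\to\infty$ we have $m_j\to2$, $\lambda\to0$ and $\epsilon_j\to0$. Therefore

$$e^{-T}F_j(T+z)\longrightarrow\frac{\kappa_j}{e^z+e^{2u_j-z}},\tag{15}$$

locally uniformly in $(z,u_j)$, together with all derivatives. The bracket in (14) is at least $1$, and at least its second term. So, for bounded $u_j$ and large $T$,

$$e^{-T}F_j(T+z)\le\kappa_je^{-z}\min\{1,2e^{m_j(z-u_j)}\}=O(e^{-|z|/2})\qquad(z\ge-T).\tag{16}$$

We choose the parameters by Gauss–Chebyshev quadrature. For each zero $\xi$ of the Chebyshev polynomial $\mathcal T_d$, take a block with

$$\kappa=\frac2{d(1-\xi)},\qquad e^{2u}=\frac{1+\xi}{1-\xi}.$$

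The limits (15) for these $d$ blocks add up to

$$\Phi_d(z)=\frac1d\sum_\xi\frac1{\cosh z-\xi\sinh z}=\frac{1-\tanh^{2d}(z/2)}{1+\tanh^{2d}(z/2)}.$$

To verify the last equality for $z>0$, evaluate $\mathcal T_d'/\mathcal T_d$ at $\coth z=\cosh\omega$, using $\mathcal T_d(\cosh\omega)=\cosh d\omega$ and $e^{-\omega}=\tanh(z/2)$. Both sides are even in $z$.

Use one group of blocks with $d=n$ and another with $d=2n$. The sum $\Phi=\Phi_n+\Phi_{2n}$ has its unique maximum at $0$, with value $2$. Its derivatives of orders $1,\dots,2n-1$ vanish there, and $\Phi^{(2n)}(0)<0$.

Now vary the $2n$ parameters $u_j$ of the second group, keeping the $\kappa_j$ fixed. We claim that the map from these parameters to $(\Phi^{(i)}(0))_{0\le i<2n}$ has an invertible Jacobian. The derivative of the limit (15) with respect to $u_j$ is a nonzero multiple of $e^z(X+e^{2u_j})^{-2}$, where $X=e^{2z}$. Multiplication by $e^z$ and this change of variable act invertibly on Taylor polynomials. The derivatives of $(X+e^{2u_j})^{-2}$ at $X=1$ form, up to nonzero row and column factors, a Vandermonde matrix in the distinct numbers $(1+e^{2u_j})^{-1}$. This proves the claim.

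The corresponding maps for finite $T$ converge to this one in $C^1$. By the inverse function theorem, we can therefore change the $u_j$ by $o(1)$ so that $e^{-T}F(T+z)$ has exactly the derivatives $2,0,\dots,0$ of orders $0,\dots,2n-1$ at $z=0$.

For large $T$, the derivative of order $2n$ is negative on a fixed neighborhood of $0$. Hence $e^{-T}F\le2$ there. Outside that neighborhood, (15) and (16) give $e^{-T}F<2$. Finally, $F_j'(T)/F_j(T)$ tends to the node $\xi$ of block $j$, which is nonzero in the second group. □

**Theorem 4.2** For every $\varepsilon>0$ there are a finite channel $P$ and a budget $r>0$ such that, for all sufficiently large $L$,

$$b_L\ge La(r)+(\tfrac12-\varepsilon)\log L.$$

**Proof:** Take the channel of Lemma 4.1 with $1/(2n)<\varepsilon$. Spread mass $e^{\psi_j(t)}$ uniformly over block $j$. The resulting vector has $D^x_t=0$ for all $x$, so $c(t)-t\le\log F(t)$. Thus $a\le\log F(T)$.

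Let $Q$ attain $b_L$, and choose $q$ with $\max_{\mathbf x}J(Q_{\mathbf x},q)=b_L$. Using $Q_{\mathbf x}$ as a trial point gives

$$G^{\mathbf x}_{Lt}(q)\ge e^{-b_L-Lt}\qquad\text{for all }\mathbf x,t.$$

For a word $w=(w_1,\dots,w_L)$ of blocks, let $q(w)$ be the mass of the corresponding product block. Average the last inequality over the inputs $\mathbf x$ of that block. The block is invariant under cyclic shifts in each coordinate, and $G$ is concave. Hence the average of the left side is at most its value when $q$ is made uniform on the block, namely $q(w)\prod_le^{-\psi_{w_l}(t)}$.

Define the distribution $\pi_t(j)=F_j(t)/F(t)$. We have shown that $e^{b_L}q(w)\ge F(t)^L\pi_t^{\otimes L}(w)$ for every $t$. Summing over $w$ gives

$$e^{b_L}\ge\sum_w\sup_tF(t)^L\pi_t^{\otimes L}(w).\tag{17}$$

This is a weighted form of Shtarkov's sum (Ref. 12).

On the interval $|t-T|\le L^{-1/(2n)}$, Lemma 4.1 shows that $F(t)^L\ge\beta F(T)^L$, with $\beta>0$ independent of $L$. For some $j$, the function $\pi_t(j)$ has nonzero derivative at $T$. The interval therefore contains at least a constant multiple of $L^{1/2-1/(2n)}$ points $t$ whose values $\pi_t(j)$ are pairwise at least $3/\sqrt L$ apart.

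For each such $t$, consider the words in which the frequency of $j$ is within $1/\sqrt L$ of $\pi_t(j)$. These sets of words are disjoint. By Chebyshev's inequality, each has $\pi_t^{\otimes L}$-probability at least $3/4$. Substitution in (17) gives

$$b_L\ge L\log F(T)+\Big(\frac12-\frac1{2n}\Big)\log L-O(1),$$

and the theorem follows. □
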